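# EXPLORING WITHOUT TOLERANCE: A MAJORITY THRESHOLD FOR DOMINATING THE PESSIMISTIC BASELINE IN OFFLINE-TO-ONLINE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conservative offline-to-online algorithms pay for exploration by accepting a prescribed loss relative to the lower-confidence-bound (LCB) arm. Against a fixed arm, some loss is unavoidable. The LCB arm, however, is computed from random data and is sometimes wrong. We ask whether correcting its mistakes can pay for all exploration, so that expected regret never exceeds that of LCB on any instance at any horizon. For Gaussian bandits in which every arm has an offline sample, the answer is yes, and the cost has a sharp threshold. Let $\rho$ be the largest share of the offline data held by suboptimal arms with a common mean. If $\rho<1/2$, our anytime algorithm, Swap, Probe and Release (SPR), is within an additive constant of asymptotically optimal UCB. If $\rho>1/2$, the optimal regret is $T^{2-1/\rho+o(1)}$. We determine the rate up to logarithmic factors, including at $\rho=1/2$. When the means are known to lie in $[0,1]$, the additive constant is always attainable together with $\widetilde O(\sqrt T)$ worst-case regret, but the polynomial lower bound can persist for horizons exponential in the size of the dataset.

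## 1 INTRODUCTION

A learner that holds historical data can commit to the arm with the best lower confidence bound, or it can keep exploring. Commitment is attractive over short horizons but has linear regret over long ones. Recent algorithms combine the two through an exploration budget (Sentenac et al., 2025; Chandak et al., 2026; Anonymous, 2026). In particular, COPB (Anonymous, 2026) guarantees $R_T\le(\Delta_0+\alpha\mu_0)T$ with high probability, where $\mu_0$ and $\Delta_0$ are the mean and gap of the offline LCB arm. Its long-run bound exceeds that of UCB by a term of order $K\log T/(\alpha\mu_0)$.

The tolerance $\alpha$ is inherited from conservative bandits (Wu et al., 2016), where the baseline is a prescribed arm. That arm has zero regret on some instances, so a learner with $\alpha=0$ can never leave it. COPB's baseline is different because it is an estimator. With Gaussian rewards, it errs with positive probability whenever a suboptimal arm exists. This suggests a question: *can a learner be at least as good as offline LCB in expectation, on every instance and at every horizon, and still learn the best arm? If so, how quickly?*

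There are two obstacles. When gaps are large, LCB almost never errs, so the budget is very small. When gaps vanish, the learner must reproduce LCB's choice probabilities exactly, since any discrepancy becomes a loss on a nearby instance. We show that the second obstacle can be removed and that the first determines the optimal regret.

Our contributions are as follows.

- We construct an anytime algorithm that dominates offline LCB with no additive or multiplicative slack.
- We show that it attains the Lai–Robbins rate whenever each group of tied suboptimal arms holds less than half of the offline data.
- In all remaining cases, we prove upper and lower bounds that agree up to logarithmic factors. The regret exponent is determined by offline sample sizes and does not depend on the confidence widths.
- For means in $[0,1]$, we obtain zero tolerance, the Lai–Robbins rate and $\widetilde O(\sqrt T)$ regret simultaneously.

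| Algorithm | Regret in excess of LCB | Long-horizon regret |
|---|---|---|
| Offline LCB | $0$ | linear |
| COPB | $\alpha\mu_0T$ | UCB bound $+\,O(K\log T/(\alpha\mu_0))$ |
| SPR, $\rho<1/2$ | $0$ | UCB $+\,O(1)$ |
| SPR, $\rho>1/2$ | $0$ | $T^{2-1/\rho+o(1)}$, optimal |
| Variant for means in $[0,1]$ | $0$ | UCB $+\,O(1)$, and $\widetilde O(\sqrt T)$ |

Table 1: COPB's bounds hold with high probability for sub-Gaussian rewards. Ours hold in expectation for Gaussian rewards; Remark 1 explains why.

**Organization.** Section 2 gives the model, Section 3 the algorithm, and Section 4 the guarantees. Section 5 works out examples and Section 6 concludes. Related work and all proofs are in Section 7.

## 2 PROBLEM SETUP

### 2.1 Notation

Write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. The standard normal density and distribution function are $\phi$ and $\Phi$. The unit vectors are $e_i$, and $\mathbf u=(1/K,\dots,1/K)$.

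Positive constants $c,C$ may change between lines. They may depend on $K$, the offline sample sizes, the confidence widths, and the constant in (2). They depend on the means only when written $C_\mu$ or when stated.

### 2.2 Offline-to-Online Bandits

There are $K\ge2$ arms with independent $\mathcal N(\mu_i,1)$ rewards, where $\mu\in\mathbb R^K$ is unknown. Let $\mu^\star=\max_i\mu_i$, $\Delta_i=\mu^\star-\mu_i$ and $D=\max_i\Delta_i$. The learner plays $a_1,a_2,\dots$ and incurs $R_T=\sum_{t\le T}\Delta_{a_t}$.

Arm $i$ has $N_i\ge1$ offline samples with average $\widehat\mu_i$. Put $N_S=\sum_{i\in S}N_i$ and $N=N_{[K]}$. The offline index is $Z_i=\widehat\mu_i-w_i$, with mean $\nu_i=\mu_i-w_i$. LCB takes $w_i\propto N_i^{-1/2}$, but we allow any fixed real widths.

Let $i_0$ and $i_1$ be the arms with the largest and second largest index. Set $\Delta_0=\Delta_{i_0}$ and $p_i=p_i(\mu)=\mathbb P_\mu(i_0=i)$. An algorithm is **safe** if
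$$\mathbb E_\mu R_T\le T\,\mathbb E_\mu\Delta_0\qquad\text{for all }\mu\text{ and all }T\ge1.\tag{1}$$
Both expectations include the offline data.

A **level** is a maximal set of arms with equal means. Let $\rho$ be the maximum of $N_L/N$ over suboptimal levels $L$. For $\emptyset\ne L\subsetneq[K]$, define $\bar\nu_L=\sum_{i\in L}N_i\nu_i/N_L$ and
$$\Psi_L(T)=T^{\,1-N_{L^c}/N_L}\,e^{-b_L\sqrt{\log T}},\qquad b_L=N_{L^c}\sqrt{2/N_L}\,(\bar\nu_{L^c}-\bar\nu_L).$$
A suboptimal level $L$ is **heavy** if $N_L>N/2$, or if $N_L=N/2$ and $b_L\le0$. At most one level is heavy.

We compare with any anytime online algorithm $\mathcal A$ that treats arms symmetrically and whose expected regret satisfies
$$R^{\mathcal A}_T\le C(1+D)\sqrt{T\log(2T)}\qquad\text{for all }\mu,T.\tag{2}$$
The UCB algorithm of Lattimore & Szepesvári (2020, Theorem 8.1 and its proof) qualifies after a random relabeling of the arms. It pulls a suboptimal arm $i$ at most $1+C\log(2T)/\Delta_i^2$ times in expectation, which gives (2). It also attains the rate of Lai & Robbins (1985): $\limsup_T R_T^{\mathcal A}/\log T\le\sum_{i:\Delta_i>0}2/\Delta_i$.

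## 3 SWAP, PROBE AND RELEASE

SPR earns a budget by reconsidering close offline decisions, spends it on rare probes, and eventually hands control to an online learner $\mathcal B$. This learner runs $\mathcal A$ after a preliminary stage described in Section 7.6.

Let $y$ be the reward of one pull of $i_0$, and put $v=N_{i_0}(Z_{i_0}-Z_{i_1})$. The basic swap probability is
$$\sigma=\kappa N_{i_0}\exp\Big(vw_{i_0}+\frac{v^2}{2N_{i_0}}\Big)\mathbf 1\{v\le\gamma,\ y<Z_{i_1}\}.\tag{3}$$
Here $\gamma\in(0,1/2]$ is a small constant, and $\kappa=1/(2\max_iN_ie^{|w_i|+1})$ ensures $\sigma\le1/2$.

Let $\widehat S=\{l:Z_l\ge Z_{i_0}-1\}$, which contains $i_1$ whenever $\sigma>0$. Round $t$ uses deterministic corrections $\theta^S_{t,ij}\in[-1,1]$, indexed by sets $S$ and distinct $i,j\in S$. They solve the linear system (10), which does not involve $\mu$.

> **Algorithm 1** Swap, Probe and Release
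>
> In round 1, pull $i_0$ and record $y$. Then, for epochs $k=k_0,k_0+1,\dots$:
>
> 1. Set $m_k=k^7$ and $\ell_k=\lceil k^Ke^k\rceil$. The epoch has $Km_k$ blocks of $\ell_k$ rounds. Mark one uniformly random round in each block.
> 2. **Swap.** In an unmarked round $t$, pull $i_1$ with probability $\sigma(1+\theta^{\widehat S}_{t,i_0i_1})$. Otherwise pull $i_0$.
> 3. **Probe.** To *open* arm $i$, pull it in the next $m_k$ marked rounds and record the average $Y_i$. Open $i_0$ and continue in decreasing order of $Z$. If $O$ is the set opened so far in this epoch, open the next arm $j$ provided that
> $$\tfrac12\textstyle\sum_{i\in O}N_i(Y_i-w_i-Z_j)_+^2\le k.\tag{4}$$
> At the first failure, spend the remaining marked rounds on $i_0$.
> 4. **Release.** At the end of the epoch, start $\mathcal B$ afresh and follow it forever if
> $$1/k\le\max_{i\in O}Y_i-\min_{i\in O}Y_i\le k^{1/4}\quad\text{and}\quad\max_{l\in[K]}|Z_l-Y_{i_0}|\le k.\tag{5}$$

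Test (4) asks whether LCB would pick $j$ with probability at least roughly $e^{-k}$ if the offline data of the opened arms were redrawn. Test (5) certifies that LCB errs often enough to finance unrestricted exploration.

**Remark 1** (Limits of zero tolerance). Each of the following changes forces linear expected regret on some instance.

*High-probability protection.* Suppose $R_T\le\Delta_0T$ with probability at least $1-\delta>0$, for every $\mu$ and $T$. If arm 1 is uniquely optimal and $p_1>\delta$, then with positive probability only arm 1 is ever played. This event keeps positive probability when another mean is raised above $\mu_1$.

*All sub-Gaussian rewards.* Take two equally sampled arms with equal widths and constant rewards $1/2$ and $0$. A safe learner never leaves the first arm. The same data have positive probability when the second arm is Bernoulli$(0.9)$.

*An unsampled arm.* LCB never selects such an arm. If all other arms tie above it, a safe learner never pulls it, and so behaves identically when that arm is best.

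## 4 REGRET ANALYSIS

Take $\gamma$ sufficiently small and $k_0$ sufficiently large, independently of $\mu$ and $T$. Sections 7.7–7.10 prove the four theorems in order.

**Theorem 1** (LCB baseline guarantee). *For every $\mu\in\mathbb R^K$ and $T\ge1$, SPR satisfies*
$$\boxed{\mathbb E_\mu R_T\le T\,\mathbb E_\mu\Delta_0.}$$
*The inequality is strict if $T\ge2$ and the means are not all equal.*

**Theorem 2** (Gap-dependent regret of SPR). *For every $\mu$ and $T\ge2$,*
$$\boxed{\mathbb E_\mu R_T\le R_T^{\mathcal A}+\begin{cases}C_\mu&\text{if no level is heavy},\\ C_\mu\Psi_L(T)(\log T)^{K+8}&\text{if }L\text{ is heavy}.\end{cases}}$$

**Theorem 3** (Lower bound). *Fix $\mu$, a suboptimal level $L$, and $M\ge1$. For all sufficiently large $T$, every algorithm with $\mathbb E_{\mu'}R_T\le MT\,\mathbb E_{\mu'}\Delta_0$ for all $\mu'\in\mathbb R^K$ satisfies*
$$\boxed{\mathbb E_\mu R_T\ge\Psi_L(T)(\log T)^{-C_\mu}.}$$
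*The algorithm may depend on $T$.*

**Theorem 4** (Bounded means). *(a) There is an anytime algorithm that satisfies (1) on $[0,1]^K$ and, for all $\mu\in[0,1]^K$ and $T\ge1$,*
$$\boxed{\mathbb E_\mu R_T\le\min\{R_T^{\mathcal A}+C_\mu,\ C\sqrt T\log(2T)\}.}$$
*(b) Fix $(N_i,w_i,\mu_i)_i$ with a suboptimal level $L$ and rate $\Psi_L$. Consider the rescaled instance $(nN_i,\ w_i/\sqrt n,\ \frac12+\mu_i/\sqrt n)_i$. Every algorithm satisfying (1) on $[0,1]^K$ has expected regret at least $n^{-1/2}\Psi_L(T)(\log T)^{-C_\mu}$ on it for $T_0\le T\le e^{c_\mu n}$. The constants $T_0,c_\mu,C_\mu$ do not depend on $n$.*

**Overall intuition.** Suppose every index outside $L$ falls about $x$ below the mean of $L$. This has probability roughly $e^{-N_{L^c}x^2/2}$. The learner sees only tied arms, so it has no mistakes to correct. Redrawing the data of $L$ would make LCB leave $L$ about once in $e^{N_Lx^2/2}$ attempts, and a safe learner cannot leave much sooner. Setting this waiting time equal to $T$ shows that the learner is trapped with probability about $T^{-N_{L^c}/N_L}$.

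**Role of offline data.** The overhead terms of COPB decrease with coverage for a given baseline arm. At zero tolerance, relative coverage determines the rate. Adding samples of a suboptimal arm can change the optimal regret from logarithmic to polynomial.

**Comparison with Anonymous (2026) and Sentenac et al. (2025).** Both works have a conservative cost proportional to $1/\alpha$, so neither gives a learning guarantee at $\alpha=0$. Theorems 1–3 describe this endpoint for the expected-regret criterion. They also show that relaxing (1) by any constant factor leaves the exponent unchanged.

**Relation to Müller et al. (2025).** They obtain constant regret against a known distribution with full support and $\widetilde O(\sqrt T)$ regret against the best arm. Here the baseline distribution $p(\mu)$ is unknown, the learner receives a single draw from it, and even constant regret against it is forbidden.

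## 5 EXAMPLES

These examples follow from Theorems 1–3 with $w_i\propto N_i^{-1/2}$ and UCB as $\mathcal A$.

**Two arms.** Let arm 2 be optimal. If $N_1\le N_2$, SPR has regret at most $(2+o(1))\log T/\Delta_1$. If $N_1>N_2$, the optimal safe regret is $T^{1-N_2/N_1+o(1)}$.

**Equal coverage.** Let $K\ge3$ and let all $N_i$ be equal. Distinct means give logarithmic regret. If $K-1$ suboptimal arms tie, the optimal safe regret is $T^{1-1/(K-1)+o(1)}$.

**The synthetic means of Anonymous (2026).** Ten arms have mean $0.5$ and 200 samples each. Nine have mean $0.25$ and one has mean $0.75$; give each of these $n\ge1$ samples. With Gaussian rewards and safety on $\mathbb R^{20}$, the optimal regret is polynomial for $n<200$ and $\exp(\Theta(\sqrt{\log T}))$ for $n=200$. It is at most logarithmic for $200<n<250$, and polynomial again for $n>250$.

## 6 CONCLUSION

The errors of a learned baseline can pay for all exploration, and a majority condition on the offline data determines the cost. Our results concern achievable rates: the constants are not optimized and may be very large, and we report no experiments. Sharp dependence on $K$ and $N$, and gap-independent rates for unrestricted means, remain open.

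## 7 APPENDIX

### 7.1 Related Work

Cumulative exploration budgets are due to Wu et al. (2016), and Cheng (2026) gives sharper certificates for uncertain baselines. Lattimore (2015) shows that constant regret against a fixed arm forces linear worst-case regret. Constant regret against a known mixture is possible with full information (Even-Dar et al., 2008) and, under coverage, with partial feedback (Müller et al., 2025; Hu et al., 2026). We know of no earlier result on exact dominance of a learned baseline by a no-regret bandit algorithm, or on the majority threshold.

Two ideas in our construction are borrowed. Hiding exploration in a random round of a long block comes from incentivized exploration (Mansour et al., 2015), where the constraint is averaged over a prior. Calibration at ties is the analogue of similarity on the boundary for unbiased tests (Lehmann & Romano, 2005).

### 7.2 Preliminaries

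Draw in advance a first-round reward for every arm and independent averages $Y_i$ for every arm and epoch. The probes, and the events $\mathcal T_k$ that (5) holds in epoch $k$, are then defined regardless of earlier releases. The conditional law of a swap round is
$$\pi^\theta=e_{i_0}+\sigma(1+\theta^{\widehat S}_{i_0i_1})(e_{i_1}-e_{i_0}).$$

For nonempty $S$, let $\mathbb P_S$ give all arms in $S$ the mean $\mu^\star$ and delete the other arms by setting their indices to $-\infty$. Write $\mathbb P_0=\mathbb P_{[K]}$. Swaps, probes and tests are translation invariant, so their laws under $\mathbb P_S$ do not depend on $\mu^\star$.

We measure gains and losses in units of
$$G=\sum_i\Delta_i\min\{1,\Delta_i\}\,p_i.$$
Let $S_\mu=\{i:\Delta_i\le1\}$ and $\epsilon=\max_{i\in S_\mu}\Delta_i$. The event that only $Z_j$ exceeds $\mu^\star$ shows $p_j\ge ce^{-C\Delta_j^2}$. Hence
$$G\ge c\epsilon^2,\qquad G\ge\sum_{j\notin S_\mu}\Delta_jp_j,\qquad G\ge cD^2e^{-CD^2}.\tag{6}$$

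We also use a change-of-measure bound. Let an event $H$ and a vector $W$ with $\|W\|_1\le2\cdot\mathbf 1_H$ depend on $n$ rewards and on independent coins. If $\mathbb P$ and $\mathbb P'$ give these rewards means that differ by at most $d$, then
$$\|\mathbb EW-\mathbb E'W\|_1\le\big(\sqrt{\mathbb P(H)}+\sqrt{\mathbb P'(H)}\big)\min\{3,\sqrt n\,d\}.\tag{7}$$
To see this, write the difference of the densities as $(\sqrt f-\sqrt{f'})(\sqrt f+\sqrt{f'})$, apply Cauchy–Schwarz, and use $\|\sqrt f-\sqrt{f'}\|_2^2\le2(1-e^{-nd^2/8})$.

### 7.3 The Gain from Swapping

Let $q_{ij}=\mathbb E_\mu[\sigma\mathbf 1\{i_0=i,\ i_1=j\}]$.

**Lemma 1.** *For sufficiently small $\gamma$, there is $c_0>0$ such that, for all $\mu$,*
$$\langle\mu,\mathbb E_\mu\pi^0-p\rangle\ge c_0G,\qquad q_{ij}\le C\min\{p_i,p_j\}.$$

*Proof.* Translate so that $\mu^\star=0$. The constants $c,C,c_1,C_1$ below do not depend on $\gamma$.

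*Step 1: a formula for $q_{ij}$.* Let $f_l$ and $F_l$ be the density and distribution function of $Z_l-\mu_l$. The ratio $\lambda_l=f_l/F_l$ is positive and decreasing, is asymptotic to $N_l|x|$ at $-\infty$, and has Gaussian decay at $+\infty$. Put $x_l=z+\Delta_l$ and
$$B_{ij}(z)=f_i(x_i)f_j(x_j)\prod_{l\ne i,j}F_l(x_l),\qquad h(x)=\Phi(x)\int_0^1e^{-\gamma sx}\,ds.$$
Condition on $Z_j=z$ and integrate (3) over $v$ and $y$, using $f_i(x+v/N_i)=f_i(x)e^{-vx-vw_i-v^2/(2N_i)}$. This gives
$$q_{ij}=\kappa\gamma\int B_{ij}(z)h(x_i)\,dz.\tag{8}$$

The integral in the definition of $h$ has logarithmic derivative in $[-\gamma,0]$. It follows that $h$ increases on $(-\infty,0]$ and that $h'\ge-\gamma$ on $[0,\infty)$. Direct estimates give $\Phi(x)/(1+x_+)\le h(x)\le Ce^{-x_-}$.

The function $B_{ij}/\lambda_i(x_i)$ is $p_j$ times the density of $Z_j$ given $i_0=j$. Since $\lambda_ih$ is bounded, (8) gives $q_{ij}\le Cp_j$. The bound $q_{ij}\le p_i$ is immediate.

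*Step 2: the location of $z$.* Set $a=1/(4N)$ and $\zeta_i=C_1-a\Delta_i$. Consider the probability densities proportional to
$$B_{ij}(z)h(x_i)\qquad\text{and}\qquad f_i(x_i)\prod_{l\ne i}F_l(x_l).\tag{9}$$
For $z\ge\zeta_i$, we have $x_i\ge C_1+\Delta_i/2$ and $Nz_-\le\Delta_i/4$. Both logarithmic derivatives are then at most $C-x_i+Nz_-$, which is at most $-1$ for large $C_1$. Both laws are therefore stochastically dominated by $\zeta_i+\mathcal E$, where $\mathcal E$ is a unit exponential.

*Step 3: pairs whose better arm is nearly optimal.* The total gain is the sum of $d\,(q_{ij}-q_{ji})$ over pairs with $d=\mu_j-\mu_i>0$. Suppose $\Delta_j\le1$. Under the first law in (9),
$$\frac{q_{ji}}{q_{ij}}=\mathbb E\frac{h(x_j)}{h(x_j+d)}\le e^{\gamma d}\chi(d),\qquad\chi(d)=\mathbb E\frac{\Phi(X_d)}{\Phi(X_d+d)},\quad X_d=1+C_1-ad+\mathcal E.$$
Here we used that $\Phi(x)/\Phi(x+d)$ increases in $x$, by log-concavity.

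The function $\chi$ is continuous and below 1 for $d>0$. For $d\le1$, the event $\mathcal E\le1$ gives $\chi(d)\le1-cd$. For large $d$, splitting at $\mathcal E=ad/4$ gives $\chi(d)\le e^{-ad/4}+2\Phi(-ad/2)$. Thus $\chi(d)\le e^{-2c_1d}$ for all $d>0$. For $\gamma\le c_1$, we obtain
$$q_{ij}-q_{ji}\ge(1-e^{-c_1d})\,q_{ij}\ge0.$$

Now let $j$ be a fixed optimal arm. By (8),
$$q_{ij}=\kappa\gamma p_i\,\mathbb E[\lambda_j(Z_i)h(Z_i+\Delta_i)\mid i_0=i].$$
Conditioning on $i_0=i$ makes $Z_i$ stochastically larger. Together with Step 2, this shows that $\nu_i\le Z_i\le\zeta_i+2$ has conditional probability at least $1/2-e^{-2}$. On that event, $\lambda_j(Z_i)\ge c(1+\Delta_i)$ and $h(Z_i+\Delta_i)\ge c/(1+\Delta_i)$. Hence $q_{ij}\ge c\kappa\gamma p_i$, and the pairs of this step gain at least $c\kappa\gamma G$ in total.

*Step 4: the remaining pairs.* Suppose $\Delta_j>1$. For $x<x'$, the properties of $h$ give
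$$h(x)-h(x')\le\min\{\gamma x'_+,Ce^{-x_-}\}\le C\sqrt{\gamma x'_+}\,e^{-x_-/2}.$$
Consequently $(x'-x)\lambda_i(x')(h(x)-h(x'))\le C\sqrt\gamma$. By (8), $d\,(q_{ji}-q_{ij})\le C\kappa\gamma^{3/2}p_j$.

The total gain is therefore at least $\kappa\gamma(c-C\sqrt\gamma)G$, which proves the lemma for small $\gamma$. ∎

### 7.4 Probe and Release Probabilities

In epoch $k$, the probability that some $|Y_i-\mu_i|\ge1/(4k)$ is at most $\beta_k=2Ke^{-k^5/32}$.

**Lemma 2.** *For $k\ge k_0$, arm $j$ is opened in epoch $k$ with probability at most $Ck^{K/2}e^kp_j$. Moreover,*
$$\mathbb P_\mu(\mathcal T_k)\le\begin{cases}\beta_k,&D\le1/(2k),\\ e^{C\sqrt k}G,&1/(2k)<D\le k^2,\\ e^{-cD^2}G,&D>k^2.\end{cases}$$

*Proof.* Fix a set $O$. For $i\in O$, let $Z_i'=Y_i-w_i+\xi_i$, with independent $\xi_i\sim\mathcal N(0,1/N_i-1/m_k)$. The redrawn vector $(Z'_O,Z_{O^c})$ has the law of $Z$. Thus, if $j$ wins the redraw with conditional probability at least $q$ throughout an event determined by $(Z,Y)$, that event has probability at most $p_j/q$.

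*Opening.* Suppose $j$ is opened immediately after $O$. It then beats all other arms outside $O$. By (4), it wins the redraw with probability at least $\prod_{i\in O}\Phi(-r_i)$, where $r_i\ge0$ and $\frac12\sum r_i^2\le k/(1-N/m_k)\le k+1$. Since $\Phi(-r)\ge ce^{-r^2/2}/(1+r)$, this product is at least $ck^{-K/2}e^{-k}$. Summing over $O$ proves the first claim.

*Small $D$.* Test (5) requires an estimation error of at least $1/(4k)$.

*Moderate $D$.* Outside an event of probability $\beta_k$, test (5) implies that the final opened set $O$ contains an arm $j$ with $\Delta_j\ge1/(2k)$. For this arm, $p_j\le4k^2G$.

All unopened indices are below $A=\max_{i\in O}(Y_i-w_i)$, because (4) failed. Arm $j$ wins the redraw if $Z_j'>A$ and all other $Z_i'<A$. The opened averages have range at most $k^{1/4}$, so this has conditional probability at least $e^{-C\sqrt k}$. Summing over $O$ and $j$ gives $\mathbb P_\mu(\mathcal T_k)\le\beta_k+e^{C\sqrt k}G$. Finally, $\beta_k\le G$ by (6).

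*Large $D$.* Fix a possible value $i$ of $i_0$, and put $Q=\frac12\sum_lN_l(\mu_l-\mu_i)^2$, so that $D^2/8\le Q\le ND^2/2$. The Gaussian variable $\sum_lN_l(\mu_l-\mu_i)(Z_l-Y_i)$ has mean at least $2Q-CD$ and variance at most $2Q(1+N/m_k)$. On $\mathcal T_k\cap\{i_0=i\}$, it is at most $NDk$. Since $D>k^2$,
$$\mathbb P_\mu(\mathcal T_k,\ i_0=i)\le e^{-Q+CD^2/k}.$$
For any $j$ and $z\in[\mu_j,\mu^\star]$, the event that only $Z_j$ exceeds $z$ gives
$$-\log p_j\le\tfrac12N_j(z-\mu_j)^2+\tfrac12\sum_lN_l(\mu_l-z)_+^2+CD.$$
The weighted mean $\widetilde\mu=\sum_lN_l\mu_l/N$ is at least $D/N$ away from both extreme means. We choose $j$ and $z$ as follows.

- If $|\mu_i-\widetilde\mu|\ge D/(2N)$, take a worst arm $j$ and $z=\widetilde\mu$. The quadratic terms total at most $Q-N(\mu_i-\widetilde\mu)^2/2$.
- Otherwise, take $j=i$ and $z=\mu_i$. The quadratic terms omit the worst arm's contribution to $Q$, which is at least $D^2/(8N^2)$.

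In both cases $\Delta_j\ge1$, so $G\ge p_j\ge e^{-Q+D^2/(8N^2)-CD}$. Comparing the two bounds and summing over $i$ finishes the proof. ∎

### 7.5 Calibration at Ties

For a random vector $W$ with deterministic coordinate sum, define
$$\operatorname{err}(W)=|\langle\mu,\mathbb E_\mu W-\mathbb E_{S_\mu}W\rangle|.$$

**Lemma 3.** *Let $X$ be the arm pulled in the marked round of a given block of epoch $k$. Then*
$$\operatorname{err}(\pi^0)\le CG,\qquad\operatorname{err}(\pi^\theta-\pi^0)\le C\|\theta\|_\infty G,\qquad\operatorname{err}(e_X)\le Ck^{K/2}e^kG.$$

*Proof.* Write $S=S_\mu$. Let $\mathbb P'$ keep the true means on $S$ and delete the other arms. For each of the three vectors $W$,
$$\operatorname{err}(W)\le\sum_{j\notin S}\Delta_j\mathbb E_\mu|W_j|+\epsilon\|\mathbb E_\mu W-\mathbb E'W\|_1+\epsilon\|\mathbb E'W-\mathbb E_SW\|_1.$$

For $W=\pi^0$, the first term is at most $CG$ by Lemma 1 and (6). The third is at most $C\epsilon^2\le CG$ by (7). For the second, deletion changes $W$ only if some $j\notin S$ lies in $\widehat S$. Cauchy–Schwarz applied to the likelihood ratio gives
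$$\mathbb P_\mu(j\in\widehat S)=p_j(\mu+e_j)\le e^{N_j/2}\sqrt{p_j},$$
and $\epsilon\sqrt{p_j}\le\epsilon^2+p_j\le CG$. The same estimates apply to $\pi^\theta-\pi^0$, each with a factor $\|\theta\|_\infty$.

For $W=e_X$, deletion changes nothing unless an arm outside $S$ is opened. Indeed, if (4) fails for one arm, it also fails for every lower index. Lemma 2 bounds the first two terms by $Ck^{K/2}e^kG$, and (7) bounds the third by $C\sqrt{m_k}\,\epsilon^2$. ∎

Let $t_k$ be the last round of epoch $k$, so $t_k\ge e^k$. Let $H_k$ be the event that release occurs at $t_k$, and let $H_{<t}=\bigcup_{t_k<t}H_k$.

For a round $t$ in epoch $k$, put $\eta_t=1/\ell_k$ and let $X_t$ be the probe arm of its block. If releases are ignored, the conditional law of the action is
$$\omega_t=(1-\eta_t)\pi^{\theta_t}+\eta_te_{X_t}.$$
We choose $\theta_t$ to solve
$$\mathbb E_S\big[\omega_t-\pi^0+\mathbf 1_{H_{<t}}(\mathbf u-\omega_t)\big]=0\qquad\text{for every nonempty }S.\tag{10}$$

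**Lemma 4.** *Let $\beta=\sum_{k\ge k_0}\beta_k$. For large $k_0$, system (10) has a solution with $\|\theta_t\|_\infty\le C(\eta_t+\beta)$ for every $t\ge2$.*

*Proof.* Let $\mathcal V=\bigoplus_S\{x\in\mathbb R^S:\sum_ix_i=0\}$. Consider the linear map $\mathcal M\theta=(\mathbb E_S[\pi^\theta-\pi^0])_S$ into $\mathcal V$. Coordinate $\theta^{S}_{ij}$ contributes a multiple of $e_j-e_i$ to component $S'$. The coefficient is zero unless $S\subseteq S'$, and it is positive for $S'=S$. Solving in increasing order of $|S|$ shows that $\mathcal M$ is onto.

Under $\mathbb P_S$, release is impossible if $S\ne[K]$ and has probability at most $\beta$ otherwise. Rewrite (10) as
$$(1-\eta_t)\mathbb E_S[\mathbf 1_{H_{<t}^c}(\pi^\theta-\pi^0)]=-\eta_t\mathbb E_S[\mathbf 1_{H^c_{<t}}(e_{X_t}-\pi^0)]-\mathbb E_S[\mathbf 1_{H_{<t}}(\mathbf u-\pi^0)].$$
The right side lies in $\mathcal V$ and has norm $O(\eta_t+\beta)$. The left side is a linear map of $\theta$ within $O(\eta_t+\beta)$ of $\mathcal M$. For large $k_0$, its composition with a fixed right inverse of $\mathcal M$ is within $1/2$ of the identity. Inverting this composition gives the required solution. ∎

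### 7.6 The Learner after Release

Let $\bar\mu=\langle\mu,\mathbf u\rangle$, $\delta(s)=\log s/\sqrt s$ and $g(s)=\min\{D,\sqrt sD^2\}$.

Algorithm $\mathcal B$ runs phases of sizes $s=s_0,2s_0,4s_0,\dots$. A phase pulls each arm $s$ times in uniformly random order, and then pulls the empirically best arm $s$ more times. If the range of that phase's $K$ averages exceeds $\delta(s)$, then $\mathcal B$ starts $\mathcal A$ afresh at the end of the phase and follows it forever.

**Lemma 5.** *For a sufficiently large constant $s_0$, and all $\mu$ and $T$, the expected total reward of $\mathcal B$ is at least $T\bar\mu$. Moreover,*
$$R_T^{\mathcal B}\le\min\{R_T^{\mathcal A}+C_\mu,\ C(1+D)\sqrt T\log(2T)\}.$$

*Proof.* Assume $D>0$, since otherwise there is nothing to prove.

*Gain of the phases.* Let $\psi(\mu)$ be the law of $\arg\max_i(\mu_i+\xi_i)$ for independent standard normal $\xi_i$. For $i\ne j$,
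$$-\frac{\partial\psi_i}{\partial\mu_j}=J_{ij}(\mu):=\int\phi(z-\mu_i)\phi(z-\mu_j)\prod_{l\ne i,j}\Phi(z-\mu_l)\,dz.$$
Translation invariance then gives $\frac d{dr}\langle\mu,\psi(r\mu)\rangle=\sum_{i<j}J_{ij}(r\mu)(\mu_i-\mu_j)^2$. This is nonnegative, and it is at least $cD^2$ when $rD\le1$. Integrating over $r\in[0,\sqrt s]$ shows that each greedy pull earns at least $\bar\mu+cg(s)$. Every other pull earns $\bar\mu$.

This proves the reward claim until the first phase ends. For later $T$, some completed phase has $s\ge cT$. If the tests were ignored, the total reward would therefore be at least $T\bar\mu+cTg(T)$, with $c$ independent of $s_0$.

*Effect of switching.* Let $\tau$ be the switching time, and let $X_t$ here denote the action when tests are ignored. Put $W_t=\mathbf 1\{\tau<t\}(e_{a_t}-e_{X_t})$. We claim that
$$\sum_{t\le T}\langle\mu,\mathbb E_\mu W_t-\mathbb E_0W_t\rangle\ge-o(1)\,Tg(T),\tag{11}$$
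where $o(1)\to0$ as $s_0\to\infty$, uniformly in $\mu$ and $T\ge s_0$. Let $\beta'=\sum_s2Ke^{-(\log s)^2/32}=o(1)$, with the sum over phase sizes.

- If $D\le\delta(T)/2$, switching before $T$ requires an estimation error above $\delta(s)/4$ in some phase. This has probability at most $\beta'$ under both laws. By (7), each summand has absolute value at most $C\sqrt{\beta'}g(T)$.
- If $D>\delta(T)/2$, then $g(T)=D$ and $|\langle\mu,\mathbb E_0W_t\rangle|\le\beta'D$. By (2), $\sum_t\langle\mu,\mathbb E_\mu W_t\rangle\ge-R_T^{\mathcal A}\ge-CDT/\sqrt{\log T}$.

This proves (11). Symmetry gives $\mathbb E_0W_t=0$, so the reward claim holds for large $s_0$.

*Regret.* Let $s_D$ be the first phase size with $\delta(s_D)\le D/2$. From that phase on, each test fails with probability at most $e^{-sD^2/16}\le1/4$. Thus $\mathbb E\tau\le Cs_D$, and
$$R_T^{\mathcal B}\le R_T^{\mathcal A}+CD\min\{T,s_D\}.$$
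This gives the first bound. For $s=\min\{T,s_D/2\}$, either $s<s_0$ or $D<2\delta(s)$. Hence $D\min\{T,s_D\}\le C(D+\sqrt T\log(2T))$, which gives the second. ∎

### 7.7 Proof of Theorem 1

Round 1 agrees with LCB. Fix $T\ge2$ and $S=S_\mu$. Define
$$W_{k,t}=\mathbf 1_{H_k}(\mathbf u-\omega_t),\qquad\Gamma_k=\sum_{t=t_k+1}^T\mathbb E_\mu[\mathbf 1_{H_k}(\mu_{a_t}-\langle\mu,\omega_t\rangle)].$$
The gain over LCB is
$$T\,\mathbb E_\mu\Delta_0-\mathbb E_\mu R_T=\sum_{t=2}^T\langle\mu,\mathbb E_\mu\omega_t-p\rangle+\sum_{k:t_k<T}\Gamma_k.$$
For $t$ in epoch $k$, Lemmas 3 and 4 give $\operatorname{err}(\omega_t-\pi^0)\le C(\beta+k^{-K/2})G$. For large $k_0$, Lemma 1 and (10) then yield
$$\langle\mu,\mathbb E_\mu\omega_t-p\rangle\ge\frac{c_0}2G-\sum_{k:t_k<t}\langle\mu,\mathbb E_SW_{k,t}\rangle.$$
We show that, whenever $t_k<T$,
$$\Gamma_k-\sum_{t=t_k+1}^T\langle\mu,\mathbb E_SW_{k,t}\rangle\ge-k^{-2}TG.\tag{12}$$

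*Case $D\le1/(2k)$.* Here $S=[K]$. Since $\mathcal B$ uses fresh rewards, Lemma 5 gives $\Gamma_k\ge\sum_t\langle\mu,\mathbb E_\mu W_{k,t}\rangle$.

Split $W_{k,t}$ into $\mathbf 1_{H_k}(\mathbf u-(1-\eta_t)\pi^{\theta_t})$ and $-\eta_t\mathbf 1_{H_k}e_{X_t}$. The first part depends on at most $Ck^8$ rewards. If $t$ lies in epoch $k'$, the second depends on at most $C(k')^8$ rewards, and $\eta_t(k')^4\le1$. By (7), Lemma 2 and (6),
$$|\langle\mu,\mathbb E_\mu W_{k,t}-\mathbb E_SW_{k,t}\rangle|\le Ck^4\sqrt{\beta_k}\,D^2\le k^{-2}G.$$

*Case $1/(2k)<D\le k^2$.* If $D>1$, then $\mathbb E_SW_{k,t}=0$. Otherwise, $|\langle\mu,\mathbb E_SW_{k,t}\rangle|\le\beta_kD\le Ck\beta_kG$. Since $T\ge e^k$, Lemmas 2 and 5 give
$$\Gamma_k\ge-\mathbb P_\mu(H_k)R_T^{\mathcal B}\ge-Ck^2e^{C\sqrt k}T^{2/3}G\ge-Ck^2e^{C\sqrt k-k/3}\,TG.$$

*Case $D>k^2$.* Here $\mathbb E_SW_{k,t}=0$, and Lemma 2 gives $\Gamma_k\ge-De^{-cD^2}TG$.

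In each case, (12) holds for large $k_0$. The total gain is therefore at least
$$\frac{c_0}2(T-1)G-TG\sum_{k\ge k_0}k^{-2}\ge\frac{c_0}8TG.$$
This is positive unless all means are equal. ∎

### 7.8 Proof of Theorem 2

Assume $D>0$. Constants in this proof may depend on $\mu$. By Lemma 5, the regret after release is at most $R_T^{\mathcal A}+C$. It remains to bound the regret in epoch $k+1$ on $\mathcal T_k^c$. That epoch has at most $Ck^{K+7}e^k$ rounds, and it begins by round $T$ only if $k\le\log T$. Finitely many epochs contribute a constant, so we take $k$ large.

Outside an event of probability $e^{-ck^2}$, all $|Y_i-\mu_i|<1/(4k)$ and all $|Z_i-\mu_i|\le k/2$. The exceptional events contribute a convergent series. Outside them, (5) holds whenever the opened set $O$ meets two levels.

Suppose instead that $O$ lies within one level. Then $O\ne[K]$, and (4) failed at $z=\max_{l\notin O}Z_l$. Hence
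$$\tfrac12\sum_{i\in O}N_i(\nu_i+1/k-z)_+^2>k.$$
For large $k$, all positive parts are active. Completing the square gives
$$z\le z_k:=\bar\nu_O-\sqrt{2k/N_O}+C/\sqrt k.$$
By the Gaussian tail bound and Jensen's inequality,
$$\mathbb P_\mu\Big(\max_{l\notin O}Z_l\le z_k\Big)\le\exp\Big(-\tfrac12N_{O^c}(\bar\nu_{O^c}-z_k)^2\Big)\le Ce^{-k}\Psi_O(e^k).\tag{13}$$

*Optimal sets $O$.* Here $i_0$ is optimal. There are at most $Ck^7$ marked rounds, and (13) decays exponentially in $k$, so their contributions are summable.

An unmarked round incurs regret only by swapping to a suboptimal $i_1$. This requires $O=\{i_0\}$ and $Z_{i_0}\le Z_{i_1}+1$, so all $K$ indices are at most $z_k+1$. That event has probability at most $\exp(-kN/N_O+C\sqrt k)$. Since $N_O<N$, these contributions are also summable.

*Suboptimal sets $O$.* If $O$ lies in a suboptimal level $L$, then $\Psi_O\le C\Psi_L$, because a proper subset has a strictly smaller power of $T$. By (13), the remaining regret is at most
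$$C\sum_{L\text{ suboptimal}}\ \sum_{k\le\log T}k^{K+7}\Psi_L(e^k).$$
The inner series converges unless $L$ is heavy. If $L$ is heavy, $\Psi_L$ is eventually nondecreasing, so the inner sum is at most $C\Psi_L(T)(\log T)^{K+8}$. ∎

### 7.9 Proof of Theorem 3

Translate the means and the algorithm so that level $L$ has mean zero. Constants may depend on $\mu$. Put $U=L^c$, and let $x$ be the larger solution of
$$Q(x):=\tfrac12\sum_{l\in L}N_l(x-w_l)^2=\log T+K\log\log T.$$
Then $x=\sqrt{2\log T/N_L}-\bar\nu_L+O(\log\log T/\sqrt{\log T})$. Consider the box $I=[-x-1/x,-x]^U$, of volume $|I|=x^{-|U|}$.

For $j\in U$, let $g_j(z)$ be the conditional probability, given $Z_U=z$, that the learner pulls an arm of $U$ by round $T$ and that the first such arm is $j$. Before that pull, all online rewards come from $L$. Since sample averages are sufficient statistics, $g_j$ is the same for all instances with mean zero on $L$.

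*An alternative that restricts $g_j$.* Put
$$r_l=N_l(x-w_l),\qquad r=\sum_{l\ne j}r_l,\qquad d=x-w_j+r/N_j.$$
All are positive for large $T$. Under $\mu^j=-de_j$, only arm $j$ is suboptimal. The hypothesis therefore implies
$$\int_Ig_j(z)\varphi_j(z)\,dz\le MTp_j(\mu^j),\tag{14}$$
where $\varphi_j$ is the density of $Z_U$ under $\mu^j$.

For $l\ne j$, Chernoff's bound gives $\mathbb P_{\mu^j}(Z_l\le z)\le\exp(r_l(z+x)-N_l(x-w_l)^2/2)$. Also, $Z_j+x\sim\mathcal N(-r/N_j,1/N_j)$. Multiplying these bounds and integrating over $Z_j$ yields
$$p_j(\mu^j)\le\exp\Big(-\frac{r^2}{2N_j}-\frac12\sum_{l\ne j}N_l(x-w_l)^2\Big)\le C\varphi_j(-x,\dots,-x)\,e^{-Q(x)}.$$
On $I$, the gradient of $\log\varphi_j$ is $O(x)$, so $\varphi_j$ varies by a bounded factor. By (14),
$$\sum_{j\in U}\int_Ig_j\le CMTe^{-Q(x)}=CM(\log T)^{-K}\le|I|/2$$
for large $T$.

*The original instance.* Let $\varphi$ be the density of $Z_U$ under $\mu$. The probability of playing only arms of $L$ through round $T$ is at least
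$$\frac{|I|}2\min_I\varphi\ge cx^{-K}\exp\Big(-\tfrac12N_U(x+\bar\nu_U)^2\Big)\ge\frac{\Psi_L(T)}{T(\log T)^{C}}.$$
On this event, the regret is $T$ times the gap of $L$. ∎

### 7.10 Proof of Theorem 4

*(a)* Pull $i_0$ once, and then use blocks of a constant length $\ell$, each with one uniformly marked round. Marked rounds execute the phases of $\mathcal B$, and unmarked rounds play $\pi^{\theta_t}$. When a phase test succeeds, release control to $\mathcal A$ at the end of the current block.

Let $X_t$ be the marked action of the block containing $t$ when tests are ignored. Define $\omega_t$ and $H_{<t}$ as in Section 7.5, with $\eta_t=1/\ell$. Since $D\le1$, we impose (10) only for $S=[K]$. The proof of Lemma 4 gives a solution with $\|\theta_t\|_\infty\le C(1/\ell+\beta')$.

We have $\mathbb E_0e_{X_t}=\mathbf u$. For large $\ell$ and $s_0$, Lemma 1 and the first two bounds of Lemma 3 give
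$$\langle\mu,\mathbb E_\mu\omega_t-p\rangle\ge\langle\mu,\mathbb E_0[\omega_t-\pi^0]\rangle+\frac{\mathbb E_\mu\mu_{X_t}-\bar\mu}{\ell}.$$
Put $W_t=\mathbf 1_{H_{<t}}(e_{a_t}-\omega_t)$. Symmetry of $\mathcal A$ and (10) imply $\mathbb E_0[\omega_t-\pi^0]=-\mathbb E_0W_t$. The gain over LCB is therefore at least
$$\frac1\ell\sum_{t=2}^T(\mathbb E_\mu\mu_{X_t}-\bar\mu)+\sum_{t=2}^T\langle\mu,\mathbb E_\mu W_t-\mathbb E_0W_t\rangle.$$

Until the first phase ends, the first term is nonnegative and the second vanishes. Afterwards, the proof of Lemma 5 bounds the first term below by $c_\ell Tg(T)$, with $c_\ell>0$ independent of $s_0$.

The second term obeys (11). Its proof used only three facts, all of which still hold: switching is governed by the phase tests, $W_t$ depends on $O(T)$ rewards, and $\sum_t\langle\mu,\mathbb E_\mu W_t\rangle\ge-R_T^{\mathcal A}$. Choosing $s_0$ large after $\ell$ proves (1).

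The expected release time is at most $C\ell s_D$. Both regret bounds now follow as in Lemma 5.

*(b)* The rescaled indices $\sqrt n(Z_i-1/2)$ have the same law as the indices of the original instance, and all gaps are multiplied by $n^{-1/2}$. The proof of Theorem 3 never uses the variance of the online rewards, so it applies with constants independent of $n$. The instances it uses have means within $C_\mu\sqrt{\log T/n}$ of $1/2$. They lie in $[0,1]^K$ whenever $T\le e^{c_\mu n}$. ∎
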